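# A One-variable Proof of the Trace Bound for Graph-based Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the generalization bound of Johnson and Zhang for kernel learning on graphs. The stability estimate that the original proof imports is obtained here by comparing two slopes of a convex function of one real variable. The argument keeps the original constants and covers singular kernel matrices and non-differentiable losses at no extra cost. We also sharpen the bound, show by example that it can be attained, and correct the constant in its optimized form.**

***Index Terms*—Graph-based semi-supervised learning, Leave-one-out analysis, Transductive learning**

## I. Introduction

A graph-based semi-supervised method predicts the labels of $m$ nodes from the labels of $n$ of them. Johnson and Zhang [1] explained the success of such methods in two steps. They first identified learning on a graph with supervised kernel learning [1, Theorem 3.1]. They then bounded the expected test loss in terms of the trace of the kernel matrix [1, Theorem 5.1]. Their theory of spectral kernel design rests on this bound, and we treat it as their main theorem. We prove both results.

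The proof of the bound in [1] is a leave-one-out argument whose essential step is quoted from Zhang [2]. That step estimates how far a prediction moves when one label is added. It is derived through convex duality in [2], through subgradient optimality equations in [3], and through Bregman divergences in the recent work of Oberman [4]. The last two assume an invertible kernel matrix. The short textbook argument that replaces one sample [5, Ch. 13] loses a factor of four in the complexity term, so it does not give the theorem.

Our aim is to show that convexity in one real variable is enough. We keep the leave-one-out averaging of [1], [2]. The idea of working on the segment between two minimizers is also known; see Bousquet and Elisseeff [6] and, for transductive learning, Cortes et al. [7]. Our contribution is to reduce the stability step to the single line (6) below. It is a simplification within the leave-one-out approach, and the estimate it yields is Zhang's.

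Section II fixes notation. Section III proves the equivalence of the supervised and graph formulations. Section IV proves the main theorem and compares the proof with earlier ones. Section V examines the constants.

## II. Kernel Methods

Let $k$ be a positive semi-definite kernel with reproducing kernel Hilbert space $\mathcal H$, so that $p(x)=\langle p,k(x,\cdot)\rangle_{\mathcal H}$ for $p\in\mathcal H$. Given labeled data $(X_i,Y_i)_{i\le n}$, a real-valued loss $L$, and $\lambda>0$, the supervised method solves

$$\min_{p\in\mathcal H}\ \frac1n\sum_{i=1}^nL(p(X_i),Y_i)+\lambda\|p\|_{\mathcal H}^2. \tag{1}$$

Add unlabeled points $X_{n+1},\dots,X_m$, and let $K=[k(X_i,X_j)]_{i,j\le m}$. The graph method solves

$$\min_{f\in\mathbb R^m}\ \frac1n\sum_{i=1}^nL(f_i,Y_i)+\lambda f^TK^{-1}f. \tag{2}$$

As in [1], $f^TK^{-1}f$ means $\lim_{\mu\to0^+}f^T(K+\mu I)^{-1}f$. Diagonalizing $K$ shows that this equals $\alpha^TK\alpha$ if $f=K\alpha$, and $+\infty$ if $f$ lies outside the range $V$ of $K$. We therefore work in $V$, with the inner product $\langle K\alpha,K\beta\rangle=\alpha^TK\beta$. Its norm satisfies $\|f\|^2=f^TK^{-1}f$.

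Let $e_j$ be the $j$-th coordinate vector. Since $f_j=\langle f,Ke_j\rangle$ and $\|Ke_j\|^2=K_{jj}$, the Cauchy–Schwarz inequality gives

$$f_j^2\le K_{jj}\|f\|^2\qquad(f\in V). \tag{3}$$

## III. Kernel Learning on Graphs

The equivalence of (1) and (2) is proved in [1] from optimality equations and the representer theorem. The classical projection argument [8], [9], applied to all $m$ nodes, gives it directly and for any loss. We include this argument for completeness and claim no novelty for it. The later sections do not depend on it.

**Theorem 3.1 ([1, Theorem 3.1]):** A function $\hat p$ solves (1) if and only if $\hat p=\sum_{j=1}^m\alpha_jk(X_j,\cdot)$ for some $\alpha$ such that $\hat f=K\alpha$ solves (2). In that case $\hat f_j=\hat p(X_j)$ for $j=1,\dots,m$.

*Proof:* Write $p\in\mathcal H$ as $p=\sum_{j=1}^m\alpha_jk(X_j,\cdot)+q$, with $q$ orthogonal to every $k(X_j,\cdot)$. Then $q$ vanishes at the nodes, so the node values of $p$ are $K\alpha$. Also $\|p\|_{\mathcal H}^2=\alpha^TK\alpha+\|q\|_{\mathcal H}^2$. Hence the objective of (1) at $p$ equals the objective of (2) at $K\alpha$, plus $\lambda\|q\|_{\mathcal H}^2$. Since $\alpha$ and $q$ vary independently and $K\alpha$ ranges over $V$, this is minimal exactly when $q=0$ and $K\alpha$ solves (2). ■

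## IV. Generalization Bound on Graphs

### A. The bound and its proof

Fix labels $Y_1,\dots,Y_m$, an integer $1\le n<m$, and any positive semi-definite $m\times m$ matrix $K$. Assume that each function $\ell_i=L(\cdot,Y_i)$ is convex and $\gamma$-Lipschitz. This is the hypothesis of [1], with differentiability not required.

For $A\subseteq\{1,\dots,m\}$, define

$$J_A(f)=\sum_{i\in A}\ell_i(f_i)+\lambda n\|f\|^2\qquad(f\in V). \tag{4}$$

This function is continuous and strictly convex, and it tends to infinity with $\|f\|$. It thus has a unique minimizer $\hat f(A)$. When $|A|=n$, this is the output of (2) with labeled set $A$.

**Theorem 4.1 ([1, Theorem 5.1]):** Let $Z$ be a uniformly random $n$-element subset of $\{1,\dots,m\}$. Then

$$\mathbf E\,\frac1{m-n}\sum_{j\notin Z}\ell_j(\hat f_j(Z))\le\inf_{f\in\mathbb R^m}\left[\frac1m\sum_{i=1}^m\ell_i(f_i)+\lambda f^TK^{-1}f+\frac{\gamma^2\operatorname{tr}(K)}{2\lambda nm}\right]. \tag{5}$$

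*Proof:* Draw $j$ uniformly from the complement of $Z$, so that the left side of (5) is $\mathbf E\,\ell_j(\hat f_j(Z))$. Put

$$T=Z\cup\{j\},\qquad d=\hat f(T)-\hat f(Z),\qquad\varphi(t)=J_Z(\hat f(Z)+td).$$

The one-sided slopes of $\varphi$ satisfy

$$2\lambda n\|d\|^2\ \le\ \varphi'_-(1)-\varphi'_+(0)\ \le\ \varphi'_-(1)\ \le\ \gamma|d_j|. \tag{6}$$

The first inequality holds because $\varphi(t)-\lambda n\|d\|^2t^2$ is convex, so its slope does not decrease. The second holds because $\varphi$ is minimal at $0$. The third holds because $\varphi(t)+\ell_j(\hat f_j(Z)+td_j)$, which is $J_T$ along the same line, is minimal at $1$. This gives $\varphi(1)-\varphi(t)\le\gamma|d_j|(1-t)$ for $t<1$.

By (3) and (6), $2\lambda n\,d_j^2\le\gamma K_{jj}|d_j|$. Therefore

$$\ell_j(\hat f_j(Z))-\ell_j(\hat f_j(T))\le\gamma|d_j|\le\frac{\gamma^2K_{jj}}{2\lambda n}. \tag{7}$$

Now $T$ is a uniform $(n+1)$-element set, and given $T$, the index $j$ is uniform in $T$. For any fixed $f\in V$, it follows that

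$$\mathbf E\,\ell_j(\hat f_j(T))\le\frac{\mathbf E\,J_T(\hat f(T))}{n+1}\le\frac{\mathbf E\,J_T(f)}{n+1}=\frac1m\sum_{i=1}^m\ell_i(f_i)+\frac{\lambda n}{n+1}\|f\|^2. \tag{8}$$

Add the expectation of (7) to (8), and use $\mathbf E\,K_{jj}=\operatorname{tr}(K)/m$. ■

### B. Comparison with earlier proofs

Line (6) has a direct reading. On the way from the old solution to the new one, the regularizer raises the slope of the old objective by at least $2\lambda n\|d\|^2$. The one added loss must cancel this slope, and it can cancel at most $\gamma|d_j|$.

The stability step thus uses only the Cauchy–Schwarz inequality and the monotonicity of the slope of a convex function on the real line. The following parts of the earlier arguments are no longer needed.

- **Duality and Bregman divergences [2], [4].** We introduce no dual problem, conjugate loss, or divergence.
- **Vector optimality equations [3].** For a loss such as the hinge loss, these require the subdifferential sum rule to select a subgradient at each labeled node, in each of the two problems. In (6), the $n$ shared losses enter only through the convexity of their sum along one line.
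- **Exchange of perturbed minimizers [6], [7].** That argument moves both minimizers toward each other, adds the resulting inequalities, and cancels the shared losses. Here there is one scalar function and nothing to cancel.
- **Invertibility of $K$ [3], [4].** We never apply $K^{-1}$ to a vector. This matters for kernel design, because every kernel in [1] with a dimension cut-off below $m$ is singular.

For a differentiable loss and invertible $K$, the end terms of (6) can also be related by subtracting the two gradient equations and pairing the result with $d$, as in [3]. That is the closest earlier proof.

## V. Sharpness of the Constants

### A. A refined bound

The first inequality in (8) discards the regularizer of $\hat f(T)$. A more careful comparison, given in the Appendix, halves the penalty on $f$. Write $\mathcal E(\lambda)$ for the left side of (5).

**Theorem 5.1:** In the setting of Theorem 4.1, every $f\in V$ satisfies

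$$\mathcal E(\lambda)\le\frac1m\sum_{i=1}^m\ell_i(f_i)+\frac{\lambda n}{2(n+1)}f^TK^{-1}f+\frac{\gamma^2\operatorname{tr}(K)}{2\lambda nm}.$$

Kernels are compared in [1] through the complexity $R(f,K)=\operatorname{tr}(K/m)\,f^TK^{-1}f$, which appears when $\lambda$ is optimized.

**Corollary 5.1:** In the same setting,

$$\inf_{\lambda>0}\mathcal E(\lambda)\le\inf_{f\in V}\left[\frac1m\sum_{i=1}^m\ell_i(f_i)+\gamma\sqrt{\frac{R(f,K)}{n+1}}\right]. \tag{9}$$

*Proof:* Apply $\inf_{\lambda>0}(a\lambda+b/\lambda)=2\sqrt{ab}$, valid for $a,b\ge0$, to Theorem 5.1. ■

### B. Examples

Both examples have $m=n+1$ and $\gamma=1$.

*Equality in (5).* Let $m$ be even, let every entry of $K$ be $1$, and let $L(p,y)=-yp$. Give half the nodes the label $1$ and the others the label $-1$. If $j$ is the unlabeled node, then

$$\hat f_j(Z)=\frac1{2\lambda n}\sum_{i\ne j}Y_i=-\frac{Y_j}{2\lambda n},$$

so $\mathcal E(\lambda)=1/(2\lambda n)$. Every $f\in V$ is constant and has average loss zero, so the right side of (5) is also $1/(2\lambda n)$. The factor $1/2$ in the trace term therefore cannot be lowered in general.

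*Equality in (9).* Let $K=I$, let all labels be $1$, and let $L(p,y)=|p-y|$. The prediction at the unlabeled node is $0$, so $\mathcal E(\lambda)=1$ for every $\lambda$. The vector $f=(1,\dots,1)^T$ has zero loss and $R(f,K)=n+1$, so (9) is attained.

The second example also shows that the term $\gamma\sqrt{R(f,K)/(2n)}$ stated in [1, Corollary 5.1] is too small. It would give $1\le\sqrt{(n+1)/(2n)}$, which is false for $n\ge2$. The same failure occurs with the smooth loss $\sqrt{(p-y)^2+\epsilon^2}$ for small $\epsilon$. Optimizing (5) gives twice the stated term, and (9) improves on that. The kernel design conclusions of [1] are unaffected, because they do not depend on this constant.

## VI. Conclusion

The trace bound of Johnson and Zhang follows from a comparison of two slopes, the Cauchy–Schwarz inequality, and an average over the held-out node. The proof quotes no stability result, and it applies to every positive semi-definite kernel matrix and every convex Lipschitz loss. One further comparison gives the optimized complexity term $\gamma\sqrt{R(f,K)/(n+1)}$, which is attained for every $n$.

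## Appendix

To establish Theorem 5.1, fix $T$ and $f\in V$, and let $u=\hat f(T)$. For $0<t\le1$, the minimality of $u$ and the convexity of the losses give

$$
\begin{aligned}
0&\le\frac{J_T(u+t(f-u))-J_T(u)}{t}\\
&\le\sum_{i\in T}\big[\ell_i(f_i)-\ell_i(u_i)\big]+2\lambda n\langle u,f-u\rangle+\lambda nt\|f-u\|^2.
\end{aligned}
$$

Let $t\to0$. Since $\langle u,f-u\rangle=\|f\|^2/4-\|u-f/2\|^2\le\|f\|^2/4$, we get

$$\sum_{i\in T}\ell_i(u_i)\le\sum_{i\in T}\ell_i(f_i)+\frac{\lambda n}{2}\|f\|^2.$$

Dividing by $n+1$ and averaging over $T$ yields

$$\mathbf E\,\ell_j(\hat f_j(T))\le\frac1m\sum_{i=1}^m\ell_i(f_i)+\frac{\lambda n}{2(n+1)}\|f\|^2.$$

Adding the expectation of (7) completes the proof. ■
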